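\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}^0_{n,m}}

\title{\LARGE\bf Fast and Exact Formation of Sparse Random Regular Networks by Anonymous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random regular graphs give a multi-agent network high connectivity with few edges. Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma showed that local rules can drive any connected graph of average degree $k>2$ to a random $m$-regular graph. Their guarantee holds only in the limit, and $m$ is a random element of $[k,k+2]$. We present a local scheme that stops at an exactly uniform connected $m$-regular graph, where $m$ is the smallest feasible degree not below $k$. The network stays connected, and its average degree stays below $k+2$. For bounded $k$, the scheme takes $O(n\log n)$ local operations and $O(\Delta\log^2 n)$ parallel rounds in expectation, where $n$ is the number of agents and $\Delta$ is the initial maximum degree. The agents have no identifiers and do not know $n$. They use node and edge labels whose size depends only on $\Delta$. Among local schemes that keep the degrees bounded, the number of operations is optimal up to a constant factor, and the number of rounds up to a factor $O(\log n)$.
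\end{abstract}

\section{Introduction}

How well a multi-agent network withstands failures and noise depends on its interaction graph. Good connectivity is desirable, but every edge consumes resources. Random $m$-regular graphs meet both demands: for fixed $m\ge3$, they are expanders with probability tending to one \cite{Friedman}. It is therefore natural to ask whether agents that start from an arbitrary connected graph can form such a graph through local operations.

Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma \cite{YES} answered this question with a graph grammar of four rules. For an initial average degree $k>2$, their main theorem states that the distribution of the graph converges to a mixture of the uniform distributions on connected $m$-regular graphs, over the feasible $m\in[k,k+2]$. The theorem gives no rate of convergence. It also gives no control over $m$, so a network that is able to become $3$-regular may become $4$-regular instead.

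In this paper, we remove both limitations. Let the initial graph be connected, with $n\ge4$ nodes, average degree $k$, and maximum degree $\Delta$. Let $m$ be the least integer such that $m\ge\max\{k,3\}$ and $mn$ is even. We construct a grammar with the following properties (Theorem~\ref{main}).
\begin{enumerate}
\item It stops almost surely, and the final graph is exactly uniform over the connected $m$-regular graphs.
\item For fixed $m$, it takes $O(n\log n)$ rule applications and $O(\Delta\log^2n)$ rounds in expectation.
\item The graph is always connected. If $k>2$, its average degree is always less than $k+2$.
\item The agents are anonymous and are given none of $n$, $k$, $m$, and $\Delta$. The size of the labels is bounded in terms of $\Delta$ alone.
\end{enumerate}
We also show that $\Omega(\Delta+\log n)$ rounds are necessary in the worst case, and that $\Omega(n\log n)$ applications are necessary if the degrees are to stay bounded.

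These gains have a price. The grammar is a new one, and we prove no rate for the grammar of \cite{YES}. Our labels are larger than the degree and single flag used there. The intermediate graphs may be as sparse as a tree. Finally, the constants in item 2 grow at least as fast as $e^{m^2/4}$, so these bounds are meant for sparse networks.

Section~\ref{rel} reviews earlier work, and Section~\ref{pre} collects the background. Section~\ref{form} builds the scheme in four stages. Section~\ref{impl} realizes it by local rules and proves the main theorem. Section~\ref{low} gives the lower bounds, and Section~\ref{con} closes with open questions.

\section{Related Work}\label{rel}

One line of work randomizes a graph that is already regular. The flip chain of Mahlmann and Schindelhauer \cite{MS}, in which adjacent nodes exchange neighbors, is the randomization rule of \cite{YES}. It mixes in polynomial time \cite{Feder}. For fixed even $m\ge4$, Cooper et al.\ \cite{CDGH} proved a bound of $O(n^{16}\log n)$ flips. Expansion is known to emerge much sooner if $m=\Omega(\log n)$ \cite{AZ}, and within $O(nm\log^2n)$ flips if $m=\Omega(\log^2n)$ \cite{Gia}, but these two results do not give uniformity. Massouli\'e and Varloot \cite{MV} obtained polylogarithmic mixing time per node for a local dynamics on a different family of graphs, which contain a fixed spanning cycle. For bounded degrees, the switch chain mixes in $O(n\log n)$ steps \cite{Rob}. A switch, however, involves arbitrarily distant edges and may disconnect the graph.

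A second line of work builds overlays of small diameter from arbitrary connected graphs, beginning with \cite{Ang}. For bounded initial degrees, G\"otte et al.\ \cite{Got} need $O(\log n)$ rounds. They use unique identifiers, an estimate of $\log n$, and $O(\log n)$ messages per node and round. Michail, Skretas, and Spirakis \cite{MSS} build a balanced tree in $O(\log^2n)$ rounds with local edge changes and bounded degrees, also with unique identifiers. Michail and Spirakis \cite{MSp} showed that anonymous finite-state agents that can detect common neighbors can form a spanning line in $O(n^3)$ pairwise interactions and then simulate a Turing machine. We know of no earlier local scheme that reaches a uniform regular graph from every connected bounded-degree graph in polylogarithmic time.

Our construction uses several known ideas. Merging clusters by coin tosses is standard in the overlay literature. We contract lists by random mating \cite{MR}, and we compute with the scan and split primitives of \cite{Ble}. Sorting by simultaneous local moves on a tree appears in \cite{RT,Bose}. Generating the positions along a chain one bit at a time is used for programmable matter \cite{PSW}. The sampling stage combines the pairing model \cite{Bol}, the inverse riffle shuffle \cite{AD}, and the Feller coupling \cite{ABT}. What is new is the representation of the network by lists of tokens that can be merged, shuffled, and tested without spare edges, and the resulting exact sampler with labels independent of $n$.

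\section{Preliminaries}\label{pre}

The interaction graph at time $t$ is a simple graph $\G(t)=(V,E(t))$, and $d_i(t)$ is the degree of agent $i$. We write $\GG$ for the set of connected $m$-regular graphs on $V$. Logarithms are natural. The symbol $C$ denotes absolute constants and $C_m$ denotes constants depending only on $m$. Their values may change from line to line.

Nodes and edges carry labels. A \emph{rule} acts on a connected set of agents. It reads their labels and the labeled edges among them, may toss coins, and replaces these labels and edges. A \emph{grammar} is a set of rules. As in \cite{YES}, the applications made in one \emph{round} act on pairwise disjoint sets of agents.

Give each agent $m$ \emph{stubs}, and let $M=mn/2$. A \emph{pairing} is a perfect matching of the $2M$ stubs. It defines an $m$-regular multigraph on $V$, and we call it \emph{good} if this multigraph is simple and connected.

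\begin{lem}\label{good}
For each $m\ge3$ there is $\rho_m>0$ such that, for all $n>m$ with $mn$ even, a uniform pairing is good with probability at least $\rho_m$. Conditioned on being good, its graph is uniform over $\GG$.
\end{lem}
\begin{proof}
For fixed $m\ge3$ and $n\to\infty$, the multigraph is simple with probability tending to $e^{-(m^2-1)/4}$, and a uniform simple $m$-regular graph is connected with probability tending to one \cite{Bol,Wor}. For each remaining $n$, the set $\GG$ contains a circulant graph, so the probability is positive. Every simple $m$-regular graph arises from exactly $(m!)^n$ pairings.
\end{proof}

The next estimate is of a standard kind. We prove it because we need its tail bound, also for pairings that are not good.

\begin{lem}\label{diam}
Let $m\ge3$ and $u_0\ge1$. With probability at least $1-3(M+1)e^{-u_0/2}$, every component of a uniform pairing has diameter at most $2u_0+C_m\log n$.
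\end{lem}
\begin{proof}
Let $h(x)=-x\log x-(1-x)\log(1-x)$. Choose $\alpha\in(0,1)$ with $(1-\alpha)\log2-mh(\alpha/m)\ge1/2$. A given set of $2a$ stubs is matched within itself with probability
\[
\binom Ma\Big/\binom{2M}{2a}\le\binom Ma^{-1}\le(M+1)e^{-Mh(a/M)}.
\]
Let $u=xn\le n/2$. If at most $\alpha u$ pairs leave a set of $u$ agents, then some $2a\ge(m-\alpha)u$ of its stubs are matched among themselves. By concavity, $Mh(a/M)\ge\frac{m-\alpha}2nh(x)$. There are at most $e^{nh(x)}$ choices of the agents and $e^{muh(\alpha/m)}$ choices of the stubs. Since $m\ge3$ and $nh(x)\ge2u\log2$, such a set exists with probability at most $(M+1)e^{-u/2}$.

Summing over $u$ shows that, with the stated probability, at least $\alpha|S|$ pairs leave every $S$ with $u_0\le|S|\le n/2$. Now grow a ball around any agent. Until it fills its component, it gains at least one agent per step. While its size lies in $[u_0,n/2]$, it grows by a factor of at least $1+\alpha/m$. While the size of its complement lies in $[u_0,n/2]$, the complement shrinks by a factor $1-\alpha/m$ or better. The bound follows.
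\end{proof}

We call a random variable $X\ge0$ \emph{logarithmic} if
\[
\Pr[X>C_ms\log n]\le e^{-s}\quad\text{for all }s\ge1.
\]
This holds if $\Pr[X>j]\le n^{C}\theta^j$ for all $j$ and a constant $\theta<1$. It is preserved under sums with a bounded number of terms.

\section{Decentralized Formation of Uniform Regular Graphs}\label{form}

\subsection{Problem Formulation}

Let $\G(0)$ be connected, with $n\ge4$ nodes, average degree $k$, and maximum degree $\Delta$. Define
\begin{equation}\label{mdef}
m=\min\{q\in\mathbb N\mid q\ge\max\{k,3\},\ qn\text{ is even}\},
\end{equation}
and let $r=\lceil m/2\rceil$. Since $q=n-1$ satisfies both conditions, $m<n$. The integer $2r$ is the least even integer that is at least $\max\{k,3\}$. Hence $2r\le2\Delta$, and $2r<k+2$ if $k>2$.

The agents must reach a uniform element of $\GG$ while staying connected and using at most $rn$ edges. They will gather the network into one list, compute $m$, draw pairings until one is good, and then turn the list into that pairing.

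\subsection{Tokens and Lists}

Each agent holds some \emph{tokens}, each with a state of constant size. The tokens are arranged in \emph{lists}, ordered from left to right, in which consecutive tokens are joined by a \emph{link}. Two distinct agents are adjacent exactly when some link joins their tokens. A link between two tokens of one agent is \emph{internal} and needs no edge. Thus the number of edges never exceeds the number of links.

Initially, every edge is a list of two tokens, one at each endpoint, put in a random order. Each agent remembers $d_i(0)$ and keeps its own tokens in an arbitrary fixed order. Two tokens that are consecutive in this order are \emph{mates}.

We describe the scheme as a program with the following instructions. In this section, each instruction is completed throughout the network before the next one begins. We call this the \emph{ideal execution}.

\begin{itemize}
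\item \textsc{Local}: Each agent updates its label and the states of its tokens, possibly using coins.
\item \textsc{Scan}: A finite automaton reads each list in a given direction. Every token learns the state in which the automaton reaches it, and the final state.
\item \textsc{Split}: Each token has a color, $0$ or $1$. In each list, the tokens of color $0$ move to the front. The order within each color is kept.
\item \textsc{Merge}: Some lists of length at least two are \emph{donors}. The first token $x$ of a donor names a token $y$ of the same agent that is not in a donor. No token is named more than twice. The token $x$ is deleted, and the rest of its list is inserted after $y$.
\item \textsc{Swap}: Given disjoint pairs of consecutive tokens exchange places.
\item \textsc{Cut}: Given tokens delete their left links. Those marked for removal disappear once they have no links.
\item \textsc{Copy}: Given tokens insert new tokens of their own agent directly after themselves.
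\end{itemize}
A bounded number of scans lets a list share a coin, find its leftmost marked token, or test whether all its tokens are marked. We use such operations without further comment.

\subsection{Stage 1: Gathering}

The following iteration is repeated.
\begin{enumerate}
\item Each list tosses a coin and becomes \emph{active} or \emph{passive}.
\item Each active list picks its leftmost token $x$ that has a mate $y$ in a passive list, if there is one. A \textsc{Split} brings $x$ to the front, and a \textsc{Merge} inserts the list at $y$.
\item Each agent tosses a coin and gives that color to all its tokens. A \textsc{Split} follows.
\item An agent is \emph{settled} if exactly one of its tokens lacks an internal right link. A list leaves the loop if all its tokens belong to settled agents.
\end{enumerate}

\begin{lem}\label{gather}
A list leaves the loop only if it is the only list. The number of iterations is logarithmic.
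\end{lem}
\begin{proof}
Call two lists neighbors if they contain a pair of mates. This graph on the lists is connected at the start, because $\G(0)$ is connected. It remains connected, since a \textsc{Merge} unites two lists that meet at an agent and leaves that agent a token of the united list.

Starting from any token of a settled agent, follow internal right links as far as possible. This always leads to the same token, so all tokens of that agent lie in one list. A list that leaves the loop therefore has no neighbors, and it is the only list.

If there are $b\ge2$ lists, each has a neighbor and becomes a donor with probability at least $1/4$. Thus the expectation of $b-1$ shrinks by a factor $3/4$ or better in each iteration. More than one list remains after $j$ iterations with probability at most $n^2(3/4)^j$.

Once there is a single list, step 2 does nothing. Then $j$ further executions of step 3 sort the tokens by the last $j$ coins of their agents. With probability at least $1-n^22^{-j}$, these strings are distinct for distinct agents. In that case the tokens of each agent are consecutive, and all agents are settled.
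\end{proof}

\subsection{Stage 2: Degree Selection}

Each agent keeps one token, its \emph{primary} token. A \textsc{Split} moves the others to the end of the list, where a \textsc{Cut} removes them. The remaining list has $n$ tokens. The agents cannot store numbers as large as $n$, but they can process them one bit at a time.

\begin{lem}\label{bits}
Suppose that the agents, in the order of their primary tokens, hold integers $a_1,\dots,a_n\ge0$, and let $A_i=a_1+\dots+a_i$. With $O(1)$ instructions per bit, the $i$th agent can learn the bits of $A_i$ and of $A_n$, starting from the least significant, and all agents can detect the last bit. No stored integer increases.
\end{lem}
\begin{proof}
Let $c_i=A_i\bmod2$ and $c_0=0$. A scan of the parities gives $c_{i-1}$, $c_i$, and $c_n$ to the $i$th agent. It replaces $a_i$ by $a_i'=\lfloor(c_{i-1}+a_i)/2\rfloor\le a_i$. Summing the identities $c_{i-1}+a_i=2a_i'+c_i$ shows that the new prefix sums are $\lfloor A_i/2\rfloor$. This is repeated until a scan finds that all the integers are zero.
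\end{proof}

For $q=3,4,\dots$, the agents apply Lemma~\ref{bits} simultaneously to the integers $d_i(0)$ and to the constant integers $q$. They obtain the bits of $kn$ and $qn$, and compare the two numbers by remembering the most recent bit in which they differed. They stop at the first $q$ for which $qn$ is even and at least $kn$. This value is $m$, and it is found with $O(m\log n)$ instructions.

Next, a \textsc{Copy} brings the number of tokens of every agent to $r$. If $m$ is even, every token carries two stubs. If $m$ is odd, one token of each agent is a \emph{half} and carries one stub, and the others carry two. In that case $n$ is even. A \textsc{Split} makes the halves consecutive, and a scan groups them into consecutive pairs.

An \emph{item} is a token with two stubs or a pair of halves. In both cases there are $M=mn/2$ items, each with a left and a right stub, and the list has $rn-1$ links. In Stage 3, the two halves of an item always receive the same color, so they stay consecutive.

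\subsection{Stage 3: Sampling}

This stage consists of \emph{trials}. A trial shuffles the items, marks some of them, and tests the pairing that results.

\emph{Shuffling.} Each item tosses a coin, and a \textsc{Split} by these coins follows. This is repeated. The items with the same history of coins form an interval, called a run, and we keep a flag on the first item of each run. A scan before each \textsc{Split} updates the flags: an item is flagged exactly when no earlier item of its old run has the same new coin. The loop ends when all items are flagged. Finally, each pair of halves performs a \textsc{Swap} with probability $1/2$.

\emph{Marking.} The item in position $j$ generates two uniform numbers $U_j,V_j\in[0,1]$, one bit per iteration, without storing them. Consider the sequence $U_1,V_1,U_2,V_2,\dots$. A number is \emph{alive} if no earlier number has a smaller prefix of the current length. The living numbers have nonincreasing prefixes, so those with equal prefixes form runs. Again we flag the first member of each run.

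When new bits are drawn, a living number dies exactly when its bit is $1$ and an earlier member of its run has bit $0$. A survivor is flagged exactly when it was flagged before or is the first member of its run with bit $0$. One scan performs both updates. The loop ends when all living numbers are flagged. They are then precisely the numbers that are smaller than all their predecessors. Item $j$ is \emph{marked} if $U_j$ is alive.

The first item is always marked. The marked items are the starting points of \emph{segments}, which partition the list. Within each segment, pair the right stub of every item with the left stub of the next. Pair the right stub of the last item with the left stub of the first. Call the resulting pairing $H$.

\begin{lem}\label{unif}
Whatever the list is at the start of a trial, $H$ is a uniform pairing. Shuffling and marking take a logarithmic number of instructions.
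\end{lem}
\begin{proof}
The shuffle sorts the items by independent strings of coins and stops by a criterion that is symmetric in these strings. Hence the final order is uniform. Each pair of halves is oriented uniformly. We may regard the two stubs of any other item as uniformly oriented too, since they belong to one agent.

In a sequence of independent uniform numbers, the events that the $\ell$th number is smaller than all its predecessors are independent and have probabilities $1/\ell$ \cite{Ren}. So the marks are independent of each other and of the shuffle, and item $j$ is marked with probability $1/(2j-1)$.

Reveal the list from right to left, and set aside the right stub of the last item of the current segment. When we reach the left stub of item $j$, there are $2j-1$ other unmatched stubs: the one set aside, and the $2j-2$ stubs of the unrevealed items. It is paired with the first with probability $1/(2j-1)$. Otherwise it is paired with the right stub of item $j-1$, which is uniform among the rest. Thus each step pairs an unmatched stub with a uniformly chosen other unmatched stub, and $H$ is uniform.

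Each loop has ended once all its bit strings are distinct. This fails after $j$ iterations with probability at most $(2M)^22^{-j}$.
\end{proof}

\emph{Testing.} The pairing $H$ is not yet present in the network, but the agents can communicate along it. Suppose that every agent holds a bit. Scan the list with an automaton that remembers the bits at the previous stub and at the first stub it read in the current segment. One such scan in each direction tells every stub the bit of its partner's agent. We call this an \emph{exchange}.

\begin{lem}\label{test}
The agents can decide without error whether $H$ is good. For a uniform $H$, this takes a logarithmic number of instructions.
\end{lem}
\begin{proof}
Apply Lemma~\ref{bits} with all $a_i=1$. This gives the agents the distinct numbers $1,\dots,n$, one bit at a time. After each bit, perform an exchange. Each agent then sees $m+1$ bits, its own and those of the partners of its $m$ stubs. It records in a table which pairs among these $m+1$ sources have ever differed. At the end, $H$ is simple exactly when every agent has seen all pairs differ. A scan checks this.

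To test connectivity, call the agent of the first token \emph{reached}. Repeat exchanges, in which the neighbors of reached agents become reached, until a scan finds no change. Then $H$ is connected exactly when all agents are reached. The number of repetitions is logarithmic by Lemma~\ref{diam}.
\end{proof}

Trials are repeated until $H$ is good.

\subsection{Stage 4: Release}

The first token of each segment cuts its left link, if it has one, so that the segments become separate lists. It then makes one copy of itself, and a \textsc{Split} moves this copy to the end of its list. Finally, the link inside each pair of halves is cut.

The remaining links join consecutive items of a segment, or join its last item to the agent that owns its first stub. They correspond exactly to the pairs of $H$. The whole program is summarized as Algorithm I.

\begin{center}\small
\begin{tabular}{|l|}
\hline
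\textbf{Algorithm I}: Formation of a uniform regular graph\\
\hline
1: \textbf{initialize:} one list of two tokens for each edge\\
2: \textbf{repeat} merge and sort \textbf{until} all agents are settled\\
3: keep one token per agent, compute $m$, form the items\\
4: \textbf{repeat} shuffle, mark, and test \textbf{until} $H$ is good\\
5: cut the list into segments and close them\\
\hline
\end{tabular}
\end{center}

\begin{lem}\label{ideal}
The ideal execution of Algorithm I ends almost surely at a uniform element of $\GG$. The number $K$ of instructions is logarithmic.
\end{lem}
\begin{proof}
By Lemmas~\ref{unif} and~\ref{test}, the final graph is that of the first good pairing in a sequence of independent uniform pairings. It is uniform by Lemma~\ref{good}.

The number of instructions outside Stage 3 is logarithmic. There are more than $J=\lceil(s+1)/\rho_m\rceil$ trials with probability at most $e^{-s-1}$. Conditioned on the past, the cost $Y$ of a trial is logarithmic, so $\mathbb E[e^{Y/(C_m\log n)}]\le2$ for a suitable $C_m$. By Markov's inequality, the first $J$ trials cost more than $C_m(J+s+1)\log n$ with probability at most $e^{-s-1}$.
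\end{proof}

\section{Distributed Implementation}\label{impl}

We now turn the instructions into a grammar $\Phi$ and drop the assumption that they are synchronized. Each token stores its place in the program and starts an instruction as soon as it has finished the previous one. We refer to rule applications as \emph{events}.

\subsection{The Rules}

A \textsc{Local} instruction is one event per agent, enabled when all tokens of that agent have reached it. \textsc{Swap}, \textsc{Cut}, \textsc{Copy}, the removal of a token, and the initial ordering of an edge are single events at the tokens concerned. They are enabled when those tokens have reached the instruction and, for a removal, when both links are gone. The other three instructions temporarily \emph{fold} a list into a tree.

A \emph{bundle} is a tree of tokens that represents a sequence. Its first token is its \emph{head}, and a single token is a bundle. The heads of the bundles of a list form a path, the \emph{spine}. Let $a$ and $b$ be consecutive heads, with $a$ on the left. To \emph{join} their bundles, do the following, ignoring links that are absent.
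\begin{enumerate}
\item Move the right link of $b$ to $a$.
\item Move the \emph{down} link of $a$ to $b$, where it is called the \emph{side} link.
\item Make the link between $a$ and $b$ the down link of $a$.
\end{enumerate}
The new bundle has head $a$ and represents the concatenation of the two sequences. The most recent join at a head can be undone by reversing these steps, which puts $b$ back on the spine directly after $a$.

A head has at most a left, a right, and a down link. Any other token has the link by which it is attached, and at most a down and a side link. So no token has more than three links. Joins and swaps preserve the number of links, and both consist of moving the end of one link across another link, as in the rewiring rule of \cite{YES}.

During a fold, the list is divided into intervals called \emph{blocks}. A block has one bundle for each color that occurs in it, representing the tokens of that color in their original order. If there are two bundles, their heads are consecutive, with color $0$ first. In a \textsc{Scan} or \textsc{Merge}, all tokens have color $0$. Each block also has a \emph{level}, stored modulo $3$, and a coin that is tossed anew at each level. The events are as follows.

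\begin{itemize}
\item \emph{Start.} A token becomes a block of level $0$.
\item \emph{Compare.} Two neighboring blocks of equal level record each other's coins. They become \emph{partners} if the left coin is $1$ and the right coin is $0$. A block has at most one partner.
\item \emph{Advance.} A block that has a neighbor, has compared with each neighbor, and has no partner moves to the next level. Two partners that have compared with all their neighbors become one block of the next level. To do so, they order their at most four heads by color, using at most one swap, and join the bundles of equal color.
\item \emph{Release.} A block without neighbors releases its heads.
\item \emph{Unfold.} A released head undoes its most recent join and releases the head that reappears. A released head without a down link has finished the instruction.
\end{itemize}

The levels of neighboring blocks differ by at most one, so storing them modulo $3$ suffices. At the release, the list consists of its bundle of color $0$ followed by its bundle of color $1$. Unfolding therefore performs a \textsc{Split}.

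For a \textsc{Scan}, each head stores the map that its sequence induces on the states of the automaton. At a join, $b$ stores the maps of both parts and $a$ stores their composition. At the release, the head knows the initial and final states. When a join is undone, the stored maps give the state in which the automaton enters each part, and the final state is passed on. A token plays the role of $b$ at most once in a fold, so it needs only constant memory.

In a \textsc{Merge}, only the donors fold. Instead of being released, the head $x$ of a donor waits until $y$ has reached the instruction and has no down link. Then $x$ hands its down link to $y$ and disappears, and $y$ unfolds the bundle. The hand-over changes no edge, since $x$ and $y$ belong to one agent. A token named twice serves the two donors in a fixed order. It finishes only after it has served all its donors.

\begin{lem}\label{async}
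Fix the coins of the program and of the folds. In whatever order enabled events are executed, an enabled event stays enabled until it occurs, and each instruction has the same effect as in the ideal execution.
\end{lem}
\begin{proof}
Within a fold, a block cannot leave a level before its comparisons at that level. So the blocks of every level are determined by the coins. A comparison only adds a record, and an advance or an unfolding moves only the ends of links held by its own tokens. Hence no event of a fold disables another.

It remains to consider tokens at different instructions. A token that has finished an instruction is on the spine, in its correct order relative to the other heads, and has no down link. The unfinished part of that instruction only inserts heads elsewhere on the spine. It does not change the token's state or its ends of links.

If the token enters a later fold, it stays at level $0$ until its neighbors have entered a fold as well. This is the same fold, because no token leaves a fold before its whole list has been contracted to one block. In particular, a fold waits at any token that has yet to perform an earlier \textsc{Merge}, \textsc{Swap}, \textsc{Cut}, or \textsc{Copy}. Conversely, the tokens performing such an operation have finished all earlier folds. These folds are then at most unfolding, which does not depend on what lies at the far ends of the left and right links.

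Apart from comparisons, the right neighbor of a token matters in two places. One is a \textsc{Swap}, where the token waits for the other half of its item. The other is the test for internal links in Stage 1, which lies between a \textsc{Split} and a \textsc{Scan}. In both places the right neighbor is the correct successor, because a head is the first token of its sequence and stays in place while unfolding. It cannot move away before the token proceeds.

Finally, every branch of the program is decided by a scan. By Lemma~\ref{gather}, all tokens take the same branch.
\end{proof}

\subsection{Scheduling}

An event \emph{involves} the agents of the tokens on which it acts and of the tokens whose links it changes. This is a connected set of at most $c$ agents, for an absolute constant $c$. An agent holds at most $\max\{d_i(0),2r\}\le2\Delta$ tokens, each with at most three links. So the number $q_i$ of enabled events that involve agent $i$ is at most $C\Delta$.

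In each round, every enabled event is proposed independently with probability $1/(2c\max_iq_i)$, where the maximum is over the agents that it involves. A proposed event is executed if no other proposed event involves any of these agents. This requires only communication within a bounded distance. The proposal probabilities at any agent sum to at most $1/(2c)$, so a proposed event is executed with probability at least $1/2$. Hence every enabled event is executed in each round with probability at least
\begin{equation}\label{pdef}
p=1/(C\Delta).
\end{equation}
The labeled graph thus evolves as a time-homogeneous Markov chain. Let $T$ be the number of rounds until the program ends, and let $W$ be the total number of events.

\begin{lem}\label{time}
For every integer $K_0\ge1$,
\[
\Pr[T>C\Delta K_0\log n]\le\Pr[K>K_0]+e^{-K_0}.
\]
Moreover, $\mathbb E[W]\le Cmn\,\mathbb E[K]$.
\end{lem}
\begin{proof}
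There are never more than $N=(m+1)n\le n^2$ tokens. Condition on the coins of the program. This fixes $K$ and the ideal execution, while the coins of the folds remain independent.

Consider the $j$th instruction, and let $\lambda_j$ be the highest level reached by its folds, or $0$ if it has none. At each level, each boundary between blocks disappears with probability $1/4$. So the expected number of boundaries at level $\ell$ is at most $N(3/4)^\ell$. The number of events at a level is at most a constant times the number of boundaries, and there are $O(N)$ other events. This proves the bound on $\mathbb E[W]$. It also gives $\Pr[\lambda_j>\ell]\le N(3/4)^\ell$, whence
\begin{equation}\label{lam}
\mathbb E[e^{\lambda_j/4}]\le CN.
\end{equation}

Now condition on the coins of the folds as well. Let $X_j$ be the number of rounds from the time when all tokens have finished instruction $j-1$ to the time when all have finished instruction $j$. In this period, each outstanding event of instruction $j$ waits for at most three other events of that instruction. A chain of such dependencies has length at most $C(\lambda_j+1)$, because a bundle undergoes at most one join per level and a token serves at most two donors. Thus there are at most $Ne^{C(\lambda_j+1)}$ chains.

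Start at the last event and repeatedly pass to the prerequisite that occurred last. This yields a chain whose waiting times add up to $X_j$. Along any fixed chain, the waiting periods are disjoint and successive. By (\ref{pdef}), their sum is dominated by a sum of independent geometric variables $Z$ with parameter $p$, and $\mathbb E[e^{pZ/2}]\le5$. Summing over the chains gives
\[
\mathbb E[e^{pX_j/2}\mid\text{coins, past}]\le Ne^{C(\lambda_j+1)}.
\]
By Jensen's inequality, there is an absolute constant $\gamma>0$ such that
\[
\mathbb E[e^{\gamma X_j/\Delta}\mid\text{coins, past}]\le CNe^{\lambda_j/4}.
\]
Multiply these bounds over $j\le K$, and average over the independent variables $\lambda_j$ using (\ref{lam}). Given the coins of the program, we obtain $\mathbb E[e^{\gamma T/\Delta}]\le n^{CK}$. Markov's inequality on the event $K\le K_0$ completes the proof.
\end{proof}

\begin{lem}\label{safe}
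Along every trajectory, $\G(t)$ is connected, $|E(t)|\le rn$, and $d_i(t)\le3\max\{d_i(0),2r\}$ for all $i$.
\end{lem}
\begin{proof}
An event changes edges only within a connected set of agents, so a disconnected graph would stay disconnected. Every finite trajectory has positive probability, and the final graph is almost surely connected by Lemmas~\ref{ideal}, \ref{async}, and~\ref{time}. Hence every $\G(t)$ is connected.

Stage 1 has $kn/2\le rn$ links throughout. In Stage 2, an agent cannot execute the \textsc{Local} instruction that loads $d_i(0)$ until its other tokens have disappeared. The next scan waits for all agents. So only $n-1$ links remain before the first \textsc{Copy}, and there are at most $rn-1$ links from then until Stage 4. In Stage 4, every segment except the first cuts a link before it adds one. Thus there are never more than $rn$ links.

The degree bound follows from the bound on the number of tokens at an agent.
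\end{proof}

\begin{theorem}\label{main}
Let $\G(0)$ be a connected graph with $n\ge4$ nodes, average degree $k$, and maximum degree $\Delta$, and let $m$ be given by (\ref{mdef}). The grammar $\Phi$ and its scheduler do not depend on $\G(0)$ and use no identifiers. Each rule involves a bounded number of agents, and the size of the labels is bounded in terms of $\Delta$ alone. Furthermore:
\begin{enumerate}
\item $T$ is almost surely finite, and $\G(T)$ is exactly uniform over $\GG$.
\item $\mathbb E[W]\le C_m\,n\log n$ and, for all $s\ge1$,
\[
\Pr[T>C_m\,s\,\Delta\log^2n]\le e^{-s}.
\]
In particular, $\mathbb E[T]\le C_m\Delta\log^2n$, and $\G(t)$ is within total variation distance $e^{-s}$ of uniform for all $t\ge C_ms\Delta\log^2n$.
\item Every $\G(t)$ is connected and has average degree at most $2\lceil m/2\rceil$, which is less than $k+2$ if $k>2$.
\end{enumerate}
\end{theorem}
\begin{proof}
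An agent stores at most $2\Delta$ tokens and their links, a constant number of integers not exceeding $2\Delta$, and the table of Lemma~\ref{test}. The label of an edge records the links that it carries. None of this depends on $n$.

By Lemma~\ref{async}, the final graph is that of the ideal execution, which is uniform by Lemma~\ref{ideal}. Since $K$ is logarithmic, Lemma~\ref{time} with $K_0=\lceil C_m(s+1)\log n\rceil$ gives the bounds on $T$ and $W$. The total variation distance at time $t$ is at most $\Pr[T>t]$, because $\G(t)=\G(T)$ for $t\ge T$. The last claim is Lemma~\ref{safe}.
\end{proof}

For $k>2$, the limit in \cite{YES} is a mixture over the feasible degrees in $[k,k+2]$. Theorem~\ref{main} puts all the weight on the smallest of them and reaches the limit in finite time.

\section{Lower Bounds}\label{low}

In this section, we consider an arbitrary grammar whose rules act on connected sets of at most $c$ agents, with labels of any size. The first bound follows the usual argument for overlays \cite{Ang,MSS}. The second adapts the encoding method of Sleator, Tarjan, and Thurston \cite{STT}.

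\begin{theorem}\label{lowrounds}
For large even $n$ and $4\le\Delta\le n/2$, there is a connected graph with maximum degree $\Delta$ and $m=3$ from which $\Omega(\Delta+\log n)$ rounds are needed to come within total variation distance $1/2$ of the uniform distribution on $\mathbb G^0_{n,3}$. The implied constant depends only on $c$.
\end{theorem}
\begin{proof}
Take a star with $\Delta$ leaves, add two disjoint edges between leaves, and attach a path through the remaining nodes to one leaf. Then $k=2+2/n$, and the diameter is at least $n/2-1$. In one round, a degree drops by less than $c$, so at least $(\Delta-3)/c$ rounds are needed. Also, every new edge joins nodes that were at distance less than $c$. Hence the diameter after $t$ rounds is at least $(n/2-1)c^{-t}$. By Lemmas~\ref{good} and~\ref{diam}, a uniform element of $\mathbb G^0_{n,3}$ has diameter $O(\log n)$ with probability tending to one. So $\Omega(\log n)$ rounds are needed as well.
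\end{proof}

\begin{theorem}\label{lowwork}
Fix $c$, $D$, and $m\ge3$. There is $a>0$ with the following property. From any initial graph, a grammar that keeps all degrees at most $D$ and ends at a uniform element of $\GG$ makes more than $an\log n$ applications, with probability tending to one as $n\to\infty$.
\end{theorem}
\begin{proof}
We count the graphs reachable with at most $w$ applications. Ignore the labels, so that an application replaces the edges within a connected set. Applications on disjoint sets commute. Put each application in the first layer that comes after all earlier applications that overlap it. The sets within a layer are disjoint, and executing the layers in order gives the same final graph, still with degrees at most $D$.

Give each application an \emph{anchor} among its nodes. Beyond the first layer, choose a node that it shares with an application of the preceding layer. The anchors of the first layer are specified by $n$ bits. Those of each later layer are specified by $c$ bits per application of the preceding layer. Given its anchor and the current graph, an application has at most $B=B(c,D)$ possibilities. Hence at most $(w+1)2^n(2^cB)^w$ graphs are reachable.

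On the other hand, Lemma~\ref{good} gives
\[
|\GG|\ge\rho_m\,(mn-1)!!/(m!)^n\ge e^{n\log n}
\]
for large $n$. For $w=\lfloor an\log n\rfloor$ with a sufficiently small $a$, the reachable graphs are a vanishing fraction of $\GG$.
\end{proof}

If $\Delta$ is bounded, $\Phi$ keeps the degrees bounded by Lemma~\ref{safe}. In this setting, the optimal expected number of local operations is therefore $\Theta(n\log n)$.

\section{Conclusions}\label{con}

We showed that anonymous agents can turn any connected graph with at least four nodes into an exactly uniform connected regular graph, of the smallest feasible degree not below $\max\{k,3\}$. They preserve connectivity and, for $k>2$, stay within the edge budget of \cite{YES}. For bounded initial degrees, the agents have finitely many states, the expected number of local operations has the optimal order $n\log n$, and the expected number of rounds is $O(\log^2n)$.

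Three questions remain. The first is whether $O(\Delta+\log n)$ rounds suffice with labels independent of $n$. The second is whether the rejection step can be replaced so that the cost is polynomial in $m$. The third is whether similar bounds are possible from corrupted initial labels, which would let the network repair itself after failures.

\end{document}
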